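# The (1 − 1/e)-Core of Stochastic Lot-Sizing Games with Free Disposal

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the economic lot-sizing game when demand is random and is revealed over time. Risk-neutral retailers pool their orders and inventory, and the cost of a coalition is the expected cost of its best adaptive policy. Demands and costs evolve on an arbitrary finite scenario tree. Ordering costs are nondecreasing and concave, holding and backlogging costs are linear, and all three are the same for every retailer. There is no lead time, and surplus stock can be discarded free of charge.

The core is known to be non-empty when demand is deterministic, and in the newsvendor case of a single order. We show that it can be empty with two periods, and we determine the worst-case loss exactly. There are always unit prices that overcharge no coalition and recover at least a fraction $1-1/e$ of the optimal expected cost, for any number of periods and any correlation of demands. They can be computed in time polynomial in the size of the tree and the data. No larger fraction can be guaranteed. Without free disposal, no positive fraction can be guaranteed.

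The prices come from the dual of a linear program. The main step is a period-by-period rounding procedure, which shows that the integrality gap of this program is exactly $e/(e-1)$.

## 1 Introduction

In the stochastic lot-sizing model, which goes back to Scarf [16], a retailer meets random demand for one product over finitely many periods. In each period it decides how much to order, knowing only the demand observed so far. Economies of scale favor a few large orders. Holding costs and the risk of being left with unsold stock favor small ones.

Several such retailers have two reasons to cooperate. Joint orders are cheaper, and a common inventory pools their risks. Cooperation can last only if the cost is divided so that no group would do better alone, that is, if the division lies in the core of the associated cooperative game.

For deterministic demand such a division exists. This was proved by van den Heuvel et al. [21] for setup costs without backlogging. Chen and Zhang [4], whose paper is our starting point, allowed backlogging and general concave ordering costs. They showed that a core allocation is obtained by charging a suitable price per unit of demand in each period, and that the prices can be found in polynomial time. Later work gave a combinatorial algorithm [5], allocations that remain stable over time [19], and an extension to retailers that share their technologies [9].

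A second line of research treats random demand. The newsvendor game has a non-empty core (Hartman et al. [10], Müller et al. [14]). Chen and Zhang [3] showed that this remains true when its single order has a concave cost. For linear costs, duality also handles many periods; see Toriello and Uhan [20]. Timmer et al. [18] study games with setup costs and Poisson demand in continuous time. As far as we know, no general guarantee of stability was available when orders with economies of scale are placed repeatedly as demand is learned.

In this paper, we find the best such guarantee. We assume a finite scenario tree, risk-neutral retailers with common costs, zero lead time, nondecreasing concave ordering costs, linear holding and backlogging costs, and free disposal. The core of this game can be empty, even with two periods and stationary costs. Our main result, Theorem 2, is that state-dependent unit prices always recover a fraction $1-1/e$ of the optimal cost without overcharging any coalition, and that no allocation rule can guarantee more. Equivalently, the full cost can be divided so that no coalition pays more than $e/(e-1)\approx1.582$ times its own optimal cost. The prices can be computed in time polynomial in the size of the tree and the data.

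The bound is already approached with two periods and no backlogging. Thus a longer horizon, backlogging, random costs and general quantity discounts do not make the worst case any worse. The treatment of surplus stock does matter. If stock cannot be discarded, no positive fraction of the cost can be guaranteed. If stock is never carried and orders can be placed in every period, the core is non-empty.

Like [3, 4], we follow Owen [15] in deriving prices from linear programming (LP) duality. Our LP is a scenario-tree relative of the facility location formulation of Krarup and Bilde [13]. Strong formulations for stochastic lot-sizing are studied in [1, 7], and exact dynamic programs in [8]. For the game we need a bound on the integrality gap that does not grow with the horizon.

We obtain it by rounding a fractional solution one period at a time, as Byrka and Srinivasan [2] do for multistage covering problems. Inventory is scaled by $1/U$, where $U$ is uniform on $[1/e,1]$. This device is borrowed from the random thresholds of Shmoys et al. [17] and of Goemans's rounding for prize-collecting problems (see [22]). The same constant appears in online batching [12], where the benchmark is the offline optimum. The new difficulty here is that fractional orders, demands and disposals alternate in any sequence, and a fractional solution may hold stock and backlog together. We describe a family of inventory distributions that is preserved by all three operations, and in which a fractional order of small weight calls for a real order with only a proportionally small probability.

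## 2 Preliminaries

### 2.1 Cooperative Games

A cost game $(N,F)$ consists of a set of players $N=\{1,\dots,n\}$ and a cost $F(S)$ for each coalition $S\subseteq N$. We use the standard multiplicative relaxation of the core; see Jain and Mahdian [11].

**Definition 1.** *Let $0<\alpha\le1$. A vector $l\in\mathbb R^N$ is in the* $\alpha$-core *of $(N,F)$ if $\sum_{i\in S}l_i\le F(S)$ for all $S\subseteq N$, and $\sum_{i\in N}l_i\ge\alpha F(N)$.*

The 1-core is the core. A vector in the $\alpha$-core can be scaled to distribute exactly $F(N)$, and then no coalition $S$ pays more than $F(S)/\alpha$.

### 2.2 The Stochastic Lot-Sizing Problem

Uncertainty is described by a finite rooted tree $\mathcal T$, whose nodes are the possible histories. We write $v^-$ for the parent of $v$. We write $w\preceq v$ if $w$ is on the path from the root to $v$, and $w\prec v$ if also $w\ne v$. For a number $a$, let $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$.

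Orders can be placed at the nodes of a given set $\mathcal T_{\rm ord}$, which contains the root. At each node, demand is observed, an order may be placed and received, surplus may be discarded, and inventory costs are paid. We use the following notation for node $v$:

- $d_v$: the demand, a nonnegative integer;
- $z_v$: the order quantity;
- $I_v$: the final net inventory, with $I_{v^-}=0$ when $v$ is the root;
- $c_v(\cdot)$: the ordering cost, nondecreasing and concave on $[0,\infty)$, with $c_v(0)=0$;
- $h_v^+\in[0,\infty)$: the unit holding cost;
- $h_v^-\in[0,\infty]$: the unit backlogging cost, where $\infty$ forbids backlog at $v$.

Setup costs are included, since $c_v$ may jump at zero. Costs may depend on the node, so we absorb the probability of $v$ into $c_v$, $h_v^+$ and $h_v^-$. The optimal expected cost is then

$$
\begin{aligned}
C(d):=\min\quad&\sum_{v\in\mathcal T}\left\{c_v(z_v)+h_v^+I_v^++h_v^-I_v^-\right\}\\
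\text{s.t.}\quad&I_v\le I_{v^-}-d_v+z_v,\quad z_v\ge0,\qquad\forall v\in\mathcal T,\\
&z_v=0,\qquad\forall v\notin\mathcal T_{\rm ord}.
\end{aligned}\tag{1}
$$

The inequality in the balance constraint expresses free disposal. It also makes $C$ nondecreasing in $d$. If $\mathcal T$ is a path, disposal is of no use and (1) is the deterministic problem of [4]. Orders that precede the demand of their period are modeled by alternating ordering nodes and demand nodes.

The next lemma shows, among other things, that only stock on hand needs to be discarded.

**Lemma 1.** *Problem (1) has an integral optimal solution in which $I_v\le\sum_wd_w$ for all $v$, and the balance constraint is an equality whenever $I_v<0$.*

*Proof.* We modify an arbitrary feasible solution in three steps without raising its cost. First replace $I_v$ by $\min\{I_v,\sum_{w\succ v}d_w\}$. This preserves feasibility.

Next draw one number $\xi$ uniformly from $[0,1)$. Set $I'_v=\lfloor I_v+\xi\rfloor$ and $z'_v=(I'_v-I'_{v^-}+d_v)^+$. Each of $I_v$ and $I_v-I_{v^-}$ is rounded without bias to an adjacent integer. Hence $E(I'_v)^\pm=I_v^\pm$ and $Ez'_v\le z_v$. By concavity, some value of $\xi$ gives a feasible integral solution of no greater cost.

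Finally define $I''_v=\min\{I''_{v^-}-d_v+z'_v,\ (I'_v)^+\}$, starting at the root. By induction $I'_v\le I''_v\le(I'_v)^+$, so the cost does not increase, and $(z',I'')$ has the stated properties. Only finitely many vectors $I''$ can arise, so the minimum is attained. $\square$

### 2.3 The Stochastic Lot-Sizing Game

Retailer $i\in N$ has a nonnegative integer demand $d_v^i$ at each node $v$. A coalition $S$ has demand $d^S=\sum_{i\in S}d^i$ and cost $F(S)=C(d^S)$. We call $(N,F)$ the *stochastic lot-sizing game*. Demands may be correlated in any way, across retailers and over time.

Every coalition is allowed to observe the full history. Giving proper coalitions less information could only raise their costs, so our positive results would still hold.

### 2.4 Emptiness of the Core

We first show how much can be lost.

**Proposition 1.** *For every $\alpha>1-1/e$, there is a two-period stochastic lot-sizing game without backlogging whose $\alpha$-core is empty.*

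*Proof.* In the first period there is no demand, and each unit ordered costs 1. In the second there are $m$ equally likely scenarios, and an order of any size costs $m$. Holding is free. For each $j=1,\dots,m$ there is a group of $j$ retailers, each of whom needs one unit in scenario $j$ and nothing otherwise. Thus
$$F(N)=\min_{z=0,1,2,\dots}\{z+(m-z)^+\}=m.$$

Suppose that $l$ overcharges no coalition, and let $L_j$ be the total charge of group $j$. The group can wait until the second period, so $L_j\le1$. From each group with $L_j>0$, choose a retailer who pays at least $L_j/j$. One unit bought in the first period serves all the chosen retailers, so $\sum_jL_j^+/j\le1$. For $1\le k\le m$, it follows that
$$
\sum_jL_j\le k\sum_j\frac{L_j^+}{j}+\sum_{j>k}\Big(1-\frac kj\Big)L_j^+\le m-k\sum_{j=k+1}^m\frac1j .
$$
With $k=\lceil m/e\rceil$, the right side divided by $m$ tends to $1-1/e$. $\square$

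For $m=2$ and $k=1$, this gives a three-player game with an empty core. Emptiness does not depend on costs that vary over time.

**Example 1.** There are two periods and 61 retailers. In each period the setup cost is 65 and the unit holding cost is 1. There is no variable ordering cost and no backlogging. Every retailer needs one unit in the first period.

In the second period, with probability $60/65$, the first 60 retailers need one unit each. For each $j=1,\dots,5$, with probability $1/65$, the first $1+60/j$ retailers need $j$ units each, for a total of $60+j$.

A non-empty coalition that carries $z$ units pays $65+z+65\Pr(\text{its second demand exceeds }z)$. This gives $F(N)=130$. Let $n_i$ be the number of the five rare scenarios in which retailer $i$ has demand. Taking $z=60$ shows that $F(N\setminus\{i\})\le130-n_i$, so a core allocation must have $l_i\ge n_i$. But $\sum_in_i=61+31+21+16+13=142>130$, and the core is empty.

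## 3 Computing Stable Prices

In this section we construct prices that overcharge no coalition. Section 4 bounds the fraction of the cost that they recover. Write $d=d^N$ and $M=\sum_wd_w$.

A *lot* is one order together with a contingent plan for its use. Formally, a lot $\ell$ consists of a node $v=v(\ell)\in\mathcal T_{\rm ord}$ and two families of integers:

- $a_w^\ell\in[0,d_w]$, for $w\preceq v$ or $w\succ v$: the part of the demand of $w$ that the lot serves;
- $r_w^\ell\in[0,M]$, for $w\succeq v$: the part of the lot in stock at the end of $w$.

These must satisfy $r_w^\ell+a_w^\ell\le r_{w^-}^\ell$ for all $w\succ v$. The size and the cost of the lot are
$$
z(\ell)=r_v^\ell+\sum_{w\preceq v}a_w^\ell,\qquad
\kappa(\ell)=c_v(z(\ell))+\sum_{w\succeq v}h_w^+r_w^\ell .
$$

Our LP gives each lot a weight $\lambda_\ell$. The variable $s_{wu}$ is the demand of $w$ that is still unfilled at the end of $u$. It is fixed at zero if $h_u^-=\infty$.

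$$
\begin{aligned}
L(d):=\min\quad&\sum_\ell\kappa(\ell)\lambda_\ell+\sum_{w\preceq u}h_u^-s_{wu}\\
\text{s.t.}\quad&\sum_{\ell:\,v(\ell)\preceq u}a_w^\ell\lambda_\ell+s_{wu}=d_w,\qquad\forall w\preceq u,\\
&\lambda\ge0,\quad s\ge0 .
\end{aligned}\tag{2}
$$

Its dual is

$$
\begin{aligned}
\max\quad&\sum_wd_w\sum_{u\succeq w}\pi_{wu}\\
\text{s.t.}\quad&\sum_wa_w^\ell\sum_{u:\,u\succeq w,\ u\succeq v(\ell)}\pi_{wu}\le\kappa(\ell),\qquad\forall\ell,\\
&\pi_{wu}\le h_u^-,\qquad\forall w\preceq u .
\end{aligned}\tag{3}
$$

Given an optimal solution $\pi$ of (3), define prices and charges by
$$
b_w=\Big(\sum_{u\succeq w}\pi_{wu}\Big)^+,\qquad l_i=\sum_wb_wd_w^i .\tag{4}
$$
Thus $l_i$ is the expected payment of retailer $i$ when a unit demanded at node $w$ is sold for $b_w/\Pr(w)$.

**Lemma 2.** *The charges (4) satisfy $\sum_{i\in S}l_i\le F(S)$ for all $S\subseteq N$, and $\sum_{i\in N}l_i\ge L(d)$.*

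*Proof.* Let $d'$ be integral with $0\le d'\le d$, and take a solution for $C(d')$ as in Lemma 1. At each node, fill as much outstanding demand as possible, first in first out, and then discard down to $I_v^+$. Stock and backlog are never carried together. An order therefore serves earlier demands only at the node where it is placed.

Following the units of each order thus produces a lot whose size is at most the order quantity. Giving these lots weight one yields a feasible solution of (2) with right side $d'$ and cost at most $C(d')$. In particular, (2) and (3) have optimal solutions. By weak duality,
$$\sum_wd'_w\sum_{u\succeq w}\pi_{wu}\le C(d').$$

Now take $d'_w=d_w^S$ where $b_w>0$, and $d'_w=0$ elsewhere. This gives $\sum_{i\in S}l_i\le C(d')\le F(S)$. The second claim follows from strong duality. $\square$

For computation, we assume that the tree is given explicitly and that the finite inventory costs are rational. Each $c_v$ is given by an oracle for its values at the integers in $[0,2M]$. These values are rational, and a bound on their encoding length counts toward the input size.

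**Lemma 3.** *An optimal solution of (3) can be found in polynomial time.*

*Proof.* A linear function can be optimized in polynomial time over a rational polyhedron whose defining inequalities have polynomially bounded encoding length, provided that separation takes polynomial time [6]. It therefore suffices to find a most violated lot constraint for given $\pi$ and given $v=v(\ell)$.

Let $\rho_w=\sum_{u\succeq w,\,u\succeq v}\pi_{wu}$. We must maximize $\sum_w\rho_wa_w-\kappa(\ell)$. For $w\succeq v$ and an integer $r\in[0,M]$, let $g_w(r)$ be the best revenue from the proper descendants of $w$, net of holding costs at $w$ and below, subject to $r_w\le r$. With all maxima taken over integers,
$$
g_w(r)=\max_{0\le r'\le r}\Big\{-h_w^+r'+\sum_{u:\,u^-=w}\ \max_{0\le a\le\min\{d_u,r'\}}\big[\rho_ua+g_u(r'-a)\big]\Big\}.
$$

The inner maximum inserts one linear piece into the sorted list of pieces of $g_u$. The sum merges lists of breakpoints. The outer maximum replaces negative slopes by zero. By induction, $g_w$ is concave and piecewise linear, with integer breakpoints whose number is linear in the size of the subtree of $w$. All these functions can be computed in polynomial time.

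For each $w\preceq v$, insert into $g_v$ a piece of slope $\rho_w$ and length $d_w$, and call the result $g$. Since $c_v$ is nondecreasing, the required maximum is $\max_z\{g(z)-c_v(z)\}$. This difference is convex on each piece of $g$, so only the endpoints of the pieces need to be examined. Backtracking gives the lot. $\square$

## 4 Existence of a (1 − 1/e)-Core Allocation

Let
$$\gamma=\frac e{e-1},\qquad\text{so that}\qquad\frac1\gamma=1-\frac1e\quad\text{and}\quad\gamma-1=\frac\gamma e .$$
By Lemma 2, it remains to prove that $C(d)\le\gamma L(d)$.

We proceed as follows. First, we summarize the stock and the backlog of a fractional solution by two functions of one variable. Second, we define what it means for a random inventory level to track this summary. Third, we show that tracking can be maintained through a demand, a disposal and an order. Finally, we apply these three operations along the tree.

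A *profile* is a pair $(\Phi,B)$. Here $\Phi:(0,\infty)\to[0,\infty)$ is concave, nondecreasing and eventually constant, and $B:[0,\infty)\to[0,\infty)$ is nonincreasing.

The example to keep in mind has lots with remaining stocks $r^\ell$ and demands with unfilled parts $s_w$. Then $\Phi(x)=\sum_\ell\lambda_\ell\min\{r^\ell,x\}$ is the most that the stock can contribute to the next $x$ units of demand. Similarly, $B(y)=\sum_w(s_w-yd_w)^+$ is the backlog that must remain after further lots of total weight $y$.

Fix a profile. Let $q=\sup\{x>0:\Phi(x)\ge x\}$, with $q=0$ if this set is empty. Since $\Phi(x)/x$ is continuous and nonincreasing, $\Phi(x)\ge x$ holds exactly when $x\le q$. For $x>0$, define
$$
H(x)=\gamma\Big(1-\frac{\Phi(x)}x\Big),\qquad A(x)=1-\gamma\,\frac{\Phi(x)-\Phi(x/e)}x .
$$
The number $1-A(x)$ is the slope of the chord of $\Phi$ over $[x/e,x]$, so $A\le1$. Also,
$$
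H(x)-A(x)=\frac\gamma e\Big(1-\frac{\Phi(x/e)}{x/e}\Big)\tag{5}
$$
is nondecreasing, and it is positive exactly when $x>eq$.

The function $\hat\Phi(x)=\min\{x,\Phi(x)\}$ is concave, starts at zero and has slopes in $[0,1]$. Hence $\hat\Phi(x)=E\min\{Z,x\}$ for a bounded random variable $Z\ge0$ with mean $\Phi(\infty)$. Let $U$ be uniform on $[1/e,1]$ and independent of $Z$. The *reference distribution* $R$ is the distribution function of $Z/U$. Since $E(1/U)=\gamma$,
$$
\int_0^\infty(1-R(x))\,dx=\gamma\,\Phi(\infty).\tag{6}
$$
For $x>0$, we have $1-R(x)=\Pr(Z>xU)=\gamma(\hat\Phi(x)-\hat\Phi(x/e))/x$. Consequently $R=(\min\{A,H\})^+$ on $(0,\infty)$, and
$$
R=0\ \text{ on }(-\infty,q),\qquad R=H\ \text{ on }(q,eq],\qquad R=A\ \text{ on }(eq,\infty).\tag{7}
$$

The factor $1/U$ has a simple purpose. The fractional stock can fully serve a demand of $q$. If the real inventory were exactly $q$, every small increase of $q$ could force a full setup. When inventory is spread out above $q$, only the few sample paths near $q$ need to order.

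In the presence of backlog, the real inventory will fall short of the reference. We need to control both the amount and the shape of this shortfall. For a function $G$ on $(q,\infty)$, let
$$
\psi_G(x)=\frac x\gamma\,\big(G(x)-H(x)\big)=\Phi(x)-x+\frac{xG(x)}\gamma .
$$
We call $G$ *admissible* if, on $(q,\infty)$,
$$
G\text{ is nondecreasing},\qquad R\le G\le A,\qquad\psi_G\text{ is nonincreasing},\qquad\psi_G\le B(G/\gamma).
$$

**Definition 2.** *A bounded random variable $I$ with distribution function $W$* tracks *the profile $(\Phi,B)$ if the following hold.*

*(i) On $(q,\infty)$, $W=\max\{\theta,G\}$ for some constant $\theta$ and some admissible $G$.*

*(ii) For every $p\ge0$,*
$$\Delta(p):=\int_{-\infty}^{\infty}\big(W(x)-\max\{R(x),p\}\big)^+dx\ \le\ \gamma B(p/\gamma).$$

Condition (ii) bounds the shortfall above each quantile in terms of the fractional backlog. Condition (i) will let a single order both repair the shortfall and add new stock.

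**Lemma 4.** *The following hold for every profile.*

*(a) Let $G_0\le A$ be nondecreasing on $(q,\infty)$. Suppose that $\psi_{G_0}$ is nonincreasing, and that $\psi_{G_0}\le B(G_0/\gamma)$ wherever $G_0\ge0$. Then $\max\{G_0,R\}$ is admissible.*

*(b) An admissible $G$ is continuous. The difference $G-R$ equals $\gamma\psi_G(x)/x$ on $(q,eq]$, vanishes on $(eq,\infty)$, and is nonincreasing on $(q,\infty)$.*

*(c) Condition (i) implies that $W\ge R$ and $\theta\le W(q)$. It also implies the inequality in (ii) for all $p\ge W(q)$.*

*(d) If $I$ tracks $(\Phi,B)$, then $EI^+\le\gamma\Phi(\infty)$ and $EI^-\le\gamma B(0)$.*

*Proof.* (a) On $(q,\infty)$ we have $R=\min\{A,H\}$, so $\psi_R=-x(H-A)^+/\gamma$. By (5), this is nonpositive and nonincreasing. Hence $R$ is admissible. The claim follows because $\psi_{\max\{G_0,R\}}=\max\{\psi_{G_0},\psi_R\}$.

(b) An upward jump of $G$ would be an upward jump of $\psi_G$, so there is none. The two formulas follow from (7) and $R\le G\le A$. On $(q,eq]$ the function $\psi_G$ is nonnegative and nonincreasing, and therefore so is $\psi_G(x)/x$.

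(c) The first two claims follow from (7) and right-continuity. Let $p\ge W(q)$. If $W(x)>p$, then $x>q$ and $W(x)=G(x)$, so $\psi_G(x)\le B(p/\gamma)$. By (b), the integrand of $\Delta(p)$ is at most $\gamma B(p/\gamma)/x$ on $(q,eq]$ and is zero elsewhere. The integral of $1/x$ over $(q,eq]$ is 1 if $q>0$, and the interval is empty if $q=0$.

(d) The first bound follows from $W\ge R$ and (6). For the second, $EI^-=\int_{-\infty}^0W\le\Delta(0)$. $\square$

In the next three lemmas, $I$ tracks $(\Phi,B)$, and $W$, $\theta$ and $G$ are as in Definition 2. A tilde marks the objects that belong to the new profile. The new inventory $\tilde I$ is drawn from $I$ using additional randomness.

**Lemma 5 (demand).** *Let $D>0$ and $\zeta\in[0,1]$ satisfy $\Phi(D)\ge(1-\zeta)D$. Define*
$$\tilde\Phi(x)=\Phi(x+D)-(1-\zeta)D,\qquad\tilde B(y)=B(y)+D(\zeta-y)^+.$$
*Then some $\tilde I\le I-D$ tracks $(\tilde\Phi,\tilde B)$.*

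Here $\zeta$ is the fraction of a demand $D$ that the fractional solution does not serve from stock.

*Proof.* Let $\tilde W(x)=\max\{W(x+D),\tilde R(x)\}$. This is the distribution function of a bounded variable, and matching quantiles gives a coupling with $\tilde I\le I-D$. For $x>0$, concavity shows that the chord of $\Phi$ over $[x/e+D,\,x+D]$ is no steeper than its chord over $[(x+D)/e,\,x+D]$. Hence
$$\tilde A(x)\ge A(x+D).\tag{8}$$

We first verify (i). If $x>\tilde q$, then $\Phi(x+D)<x+D$, so $x+D>q$. Thus $G_0(x)=G(x+D)$ is defined on $(\tilde q,\infty)$. It is nondecreasing, and $G_0\le\tilde A$ by (8). Substitution gives
$$\tilde\psi_{G_0}(x)=\psi_G(x+D)+D\big(\zeta-G_0(x)/\gamma\big).$$
This is nonincreasing and at most $\tilde B(G_0(x)/\gamma)$. Since $\tilde W=\max\{\theta,G_0,\tilde R\}$ on $(\tilde q,\infty)$, Lemma 4(a) gives (i).

To verify (ii), fix $p\ge0$ and put $\sigma=D(\zeta-p/\gamma)^+$. Let $H^\sigma$ and $R^\sigma$ be the functions associated with $\Phi+\sigma$. Adding a constant to $\Phi$ leaves $A$ unchanged and does not increase $H$. Hence $R^\sigma\le R$, and (6) gives $\int(R-R^\sigma)=\gamma\sigma$. We claim that
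$$R^\sigma(x)\le\max\{\tilde R(x-D),p\}\qquad\text{for all }x\ne0.\tag{9}$$

For $x<0$, the left side is zero. For $0<x\le D$, we have $\Phi(x)/x\ge\Phi(D)/D\ge1-\zeta$ and $\sigma/x\ge\zeta-p/\gamma$. It follows that $H^\sigma(x)\le p$. For $x>D$,
$$xH^\sigma(x)=(x-D)\tilde H(x-D)+\gamma(\zeta D-\sigma)\le(x-D)\tilde H(x-D)+Dp.$$
So $H^\sigma(x)\le\max\{\tilde H(x-D),p\}$, while $A(x)\le\tilde A(x-D)$ by (8). This proves (9).

Shifting the variable of integration by $D$ and using (9), we obtain
$$
\begin{aligned}
\tilde\Delta(p)&=\int\big(W(x)-\max\{\tilde R(x-D),p\}\big)^+dx
\le\int\big(W-\max\{R^\sigma,p\}\big)^+\\
&\le\Delta(p)+\int(R-R^\sigma)\le\gamma B(p/\gamma)+\gamma\sigma=\gamma\tilde B(p/\gamma).\qquad\square
\end{aligned}
$$

**Lemma 6 (disposal).** *Let $0\le V\le\Phi(\infty)$. There is a profile $(\tilde\Phi,B)$, with $\tilde\Phi(\infty)=V$ and $\tilde\Phi(x)\ge\min\{x,\Phi(x),V\}$, that is tracked by some $\tilde I\le I$.*

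*Proof.* Suppose first that $V\ge q$, and let $\tilde\Phi=\min\{\Phi,V\}$. Then $\tilde q=q$. The difference $\Phi-\tilde\Phi$ is nonnegative and nondecreasing, so $\tilde H\ge H$, $\tilde A\ge A$ and $\tilde R\ge R$.

Let $\tilde W=\max\{W,\tilde R\}$, and match quantiles to get $\tilde I\le I$. We have $\tilde\psi_G=\psi_G-(\Phi-\tilde\Phi)$, so Lemma 4(a) with $G_0=G$ gives (i). Condition (ii) holds because $\tilde\Delta(p)=\int(W-\max\{\tilde R,p\})^+\le\Delta(p)$.

If $V<q$, apply the first case with $q$ in place of $V$. This gives $\Phi_1=\min\{\Phi,q\}$, which satisfies $\Phi_1(x)\ge\min\{x,q\}$ and $\Phi_1(\infty)=q$. Then apply Lemma 5 with $D=q-V$ and $\zeta=0$. The function $B$ is unchanged. The new function $\tilde\Phi(x)=\Phi_1(x+D)-D$ is at least $\min\{x,V\}$ and has limit $V$. $\square$

The third operation is the only one that incurs ordering cost.

**Lemma 7 (order).** *Let $\epsilon>0$, $Q_1,Q_2\ge0$ and $Q=Q_1+Q_2$. Let $(\tilde\Phi,\tilde B)$ be a profile with*
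$$\tilde\Phi(x)=\Phi(x)+\epsilon\min\{x,Q_1\},\qquad\tilde B(y)\ge\max\{B(y+\epsilon),\ B(y)-\epsilon Q_2\}.\tag{10}$$
*Then some $\tilde I\ge I$ tracks $(\tilde\Phi,\tilde B)$ and satisfies*
$$E\,c(\tilde I-I)\le\gamma\epsilon\,c(Q)$$
*for every nondecreasing concave $c$ with $c(0)=0$.*

We prove Lemma 7 in the appendix. It concerns a lot of weight $\epsilon$ that adds $Q_1$ units to stock and delivers $Q_2$ units to waiting demand. The real policy can afford to order with probability $\gamma\epsilon$, and to buy $\gamma\epsilon Q$ units in expectation. Separate orders for the two purposes could use too much probability. The proof shows that they can always be combined.

**Theorem 1.** *For every feasible solution $(\lambda,s)$ of (2), there is a random solution $(z,I)$, almost surely feasible for (1), such that at every node $v$,*
$$
E\,c_v(z_v)\le\gamma\sum_{\ell:\,v(\ell)=v}\lambda_\ell\,c_v(z(\ell)),\qquad
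EI_v^+\le\gamma\sum_{\ell:\,v(\ell)\preceq v}\lambda_\ell r_v^\ell,\qquad
EI_v^-\le\gamma\sum_{w\preceq v}s_{wv}.
$$
*In particular, $C(d)\le\gamma L(d)$.*

*Proof.* We work down from the root. We maintain that $I_v$ tracks a profile satisfying
$$
\begin{gathered}
\Phi(x)\ge\min\Big\{x,\ \sum_{\ell:\,v(\ell)\preceq v}\lambda_\ell\min\{r_v^\ell,x\}\Big\},\qquad
\Phi(\infty)=\sum_{\ell:\,v(\ell)\preceq v}\lambda_\ell r_v^\ell,\\
B(y)=\sum_{w\preceq v}(s_{wv}-yd_w)^+ .
\end{gathered}\tag{11}
$$
Before the root, $I=0$ tracks $(0,0)$, since then $W=R$. Suppose that (11) holds at $v^-$. Call a lot *old* if $v(\ell)\prec v$.

*Demand.* If $d_v=0$, skip this step. Otherwise let $D=d_v$, and define $\zeta$ by $(1-\zeta)D=\sum_{\ell\text{ old}}\lambda_\ell a_v^\ell$. The constraint of (2) for $w=u=v$ shows that $\zeta\in[0,1]$. Since $a_v^\ell\le\min\{r_{v^-}^\ell,D\}$, (11) gives $\Phi(D)\ge(1-\zeta)D$. Apply Lemma 5.

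Every old lot satisfies $\min\{r_{v^-}^\ell,x+d_v\}-a_v^\ell\ge\min\{r_v^\ell,x\}$. Therefore, whether or not the step was skipped, we now have
$$
\Phi(x)\ge\min\Big\{x,\ \sum_{\ell\text{ old}}\lambda_\ell\min\{r_v^\ell,x\}\Big\},\qquad
\Phi(\infty)\ge V:=\sum_{\ell\text{ old}}\lambda_\ell r_v^\ell .
$$
Moreover $B(y)=\sum_{w\preceq v}(s_w-yd_w)^+$, where $s_w=d_w-\sum_{\ell\text{ old}}\lambda_\ell a_w^\ell$.

*Disposal.* Apply Lemma 6 with this $V$. The lower bound on $\Phi(x)$ is preserved, and now $\Phi(\infty)=V$.

*Orders.* Take the lots with $v(\ell)=v$ and $\lambda_\ell>0$ one at a time. For each, put
$$\epsilon=\lambda_\ell,\qquad Q_1=r_v^\ell,\qquad Q_2=\sum_{w\preceq v}a_w^\ell,$$
so that $Q=z(\ell)$. Replace each $s_w$ by $s_w-\epsilon a_w^\ell$, and let $\tilde B$ be the resulting backlog function. Because $0\le a_w^\ell\le d_w$, it satisfies (10). Apply Lemma 7. After the last lot, $s_w=s_{wv}$ for every $w\preceq v$, and (11) holds at $v$.

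Let $I_v$ be the resulting inventory, and let $z_v$ be the sum of the increments made in the order steps. Then $I_v\le I_{v^-}-d_v+z_v$, and $z_v=0$ if $v\notin\mathcal T_{\rm ord}$. The bound on ordering cost follows from Lemma 7 and the subadditivity of $c_v$. The other two bounds follow from (11) and Lemma 4(d). In particular, $I_v^-=0$ almost surely wherever backlog is forbidden.

Multiplying the last two bounds by $h_v^+$ and $h_v^-$ and summing over the tree shows that the expected cost is at most $\gamma$ times the cost of $(\lambda,s)$. $\square$

We can now state the main result.

**Theorem 2.** *Consider a stochastic lot-sizing game on a finite scenario tree, with nondecreasing concave ordering costs, linear holding and backlogging costs, zero lead time and free disposal. The charges (4) are in its $(1-1/e)$-core, and they can be computed in time polynomial in the size of the tree and the data. The constant $1-1/e$ is best possible, and the supremum of $C(d)/L(d)$ over all instances with $L(d)>0$ is $e/(e-1)$.*

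*Proof.* By Lemma 2 and Theorem 1, no coalition is overcharged, and
$$\sum_{i\in N}l_i\ge L(d)\ge(1-1/e)F(N).$$
Lemma 3 gives the running time. Proposition 1 shows that the constant cannot be increased. Together with Lemma 2, it also gives instances with $L(d)<\alpha C(d)$ for every $\alpha>1-1/e$. $\square$

## 5 Comparison of Different Assumptions on Surplus Stock

The results of [3, 4] do not need free disposal, so one may ask whether Theorem 2 does. In the game *without disposal*, the balance constraints of (1) are equalities.

**Proposition 2.** *For every $\alpha>0$, there is a two-period game without disposal, with only two scenarios, whose $\alpha$-core is empty.*

*Proof.* Let $n\ge3$. The root has no demand and no costs. At each of its two children, the probability-weighted setup cost and unit holding cost are both 1. There is no variable ordering cost, and backlog is forbidden. In the first scenario, every retailer needs $n-2$ units. In the second, retailer 1 needs nothing and every other retailer needs $n-1$ units.

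The total demands are $(n-1)^2-1$ and $(n-1)^2$. The grand coalition must either reorder in the second scenario or hold at least one unit in the first. Hence $F(N)=1$.

For $i\ne1$, the coalition $N\setminus\{i\}$ needs $(n-1)(n-2)$ units in both scenarios, so its cost is zero. Also $F(N\setminus\{1\})\le1$. Adding the constraints for these $n$ coalitions gives $(n-1)\sum_il_i\le1$. The $\alpha$-core is therefore empty when $n-1>1/\alpha$. $\square$

At the other extreme, suppose that stock is never carried. Demands then accumulate until an order clears them, as in make-to-order production or shipment consolidation. In this case nothing is lost.

**Theorem 3.** *Suppose that orders can be placed at every node, and that the constraints $I_v\le0$ are added to (1). Then the core is non-empty, and a core allocation can be computed in time polynomial in the size of the tree and the data.*

*Proof.* Use only lots with $r^\ell=0$. Lemmas 1–3 remain valid with the same proofs, so it suffices to show that $C(d)\le L(d)$. We follow the proof of Theorem 1, with the same function $B$. In place of tracking, we maintain that $I\le0$ and
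$$\int_{-\infty}^0(W(x)-y)^+dx\le B(y)\qquad\text{for all }y\ge0.\tag{12}$$
At a demand $D$, replace $I$ by $I-D$. Both sides of (12) increase by $D(1-y)^+$.

At a lot of weight $\epsilon$ and size $Q$, we have $\tilde B(y)\ge\max\{B(y+\epsilon),B(y)-\epsilon Q\}$. Let $\tilde W=\max\{\min\{W,t\},W-\epsilon\}$ on $(-\infty,0)$, and $\tilde W=1$ elsewhere. Lower $t$ from 1 until $\int(W-\tilde W)=\epsilon Q$ or $t=0$.

For $y<t$, the left side of (12) falls by exactly $\epsilon Q$. For $y\ge t$, it becomes $\int_{-\infty}^0(W-\epsilon-y)^+\le B(y+\epsilon)$. Thus (12) is preserved.

The difference $W-\tilde W$ lies in $[0,\epsilon]$. It is nondecreasing on $(-\infty,0)$ and zero on $[0,\infty)$. By Lemma 8 in the appendix, the change can be made at an expected ordering cost of at most $\epsilon c_v(Q)$. Finally, (12) with $y=0$ bounds the expected backlog by the fractional backlog. $\square$

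## 6 Conclusion

We have determined how much of the stability of lot-sizing games survives when demand is learned over time. With concave ordering costs, linear inventory costs, zero lead time and free disposal, the largest fraction of the cost that can always be recovered is exactly $1-1/e$. Unit prices from one linear program achieve it.

Several questions remain. Our algorithm is polynomial in the size of the scenario tree, which may be exponential in the horizon. It would be useful to compute such prices from a compact description, for example for independent or Markovian demands. Example 1 shows that stationary costs do not restore the core, but the best constant for that case may exceed $1-1/e$.

Positive lead times are not covered, because our rounding decides whether to order from the inventory level at the time of delivery. Finally, our coalitions decide whether to leave before any demand is observed. We do not know whether the same fraction can be recovered when they may leave at any node, as in the dynamic games of [19, 20].

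## Appendix

### Proof of Lemma 7

We call a function *unimodal* if it is nondecreasing to the left of some point and nonincreasing to the right of it. The following lemma turns a unimodal change of distribution into an ordering rule.

**Lemma 8.** *Let $W$ and $\tilde W$ be distribution functions of bounded variables, and let $\delta>0$. Suppose that $\varphi=W-\tilde W$ is unimodal, $0\le\varphi\le\delta$ and $\int\varphi\le\delta Q$. Then there is a coupling of $I\sim W$ and $\tilde I\sim\tilde W$ such that $\tilde I\ge I$ and $E\,c(\tilde I-I)\le\delta c(Q)$ for every nondecreasing concave $c$ with $c(0)=0$.*

*Proof.* Let $\mu$ and $\tilde\mu$ be the two laws, and let $\mu-\tilde\mu=\nu_1-\nu_2$ be the Jordan decomposition. By unimodality there is a point $x_0$ such that $\nu_1$ is carried by $(-\infty,x_0]$ and $\nu_2$ by $[x_0,\infty)$. Both have mass $\rho=\sup\varphi\le\delta$. We may assume that $\rho>0$.

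Leave the common part $\mu-\nu_1=\tilde\mu-\nu_2$ in place, and couple $\nu_1$ with $\nu_2$ arbitrarily. Then $\tilde I\ge I$, the two agree outside an event of probability $\rho$, and $E(\tilde I-I)=\int\varphi\le\delta Q$. By Jensen's inequality, and because $c(z)/z$ is nonincreasing,
$$E\,c(\tilde I-I)\le\rho\,c(\delta Q/\rho)\le\delta\,c(Q).\qquad\square$$

Put $\delta=\gamma\epsilon$. We shall construct a distribution function $\tilde W$ that satisfies Definition 2 for $(\tilde\Phi,\tilde B)$ and the hypotheses of Lemma 8. Notice that $\tilde q\ge q$. For $K\in[0,\infty]$ and $x>0$, define
$$m_K(x)=\delta\min\{1,K/x\}.$$

**Step 1. The change in the reference distribution.** From the definitions,
$$\tilde H=H-m_{Q_1},\qquad\tilde A=A-(m_{Q_1}-\delta/e)^+.\tag{13}$$
Together with (6), this gives
$$0\le R-\tilde R\le\delta,\qquad\int(R-\tilde R)=\delta Q_1.\tag{14}$$

On $(\tilde q,\infty)$ we have $R=\min\{A,H\}$ and $\tilde R=\min\{\tilde A,\tilde H\}$. Considering the cases $H\le A$ and $H>A$ separately, we find that on this interval
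$$R-\tilde R=\max\big\{(m_{Q_1}-\delta/e)^+,\ m_{Q_1}-(H-A)^+\big\}.$$
By (5), $R-\tilde R$ is therefore nonincreasing on $(\tilde q,\infty)$, and it equals $m_{Q_1}$ for $\tilde q<x\le eq$.

**Step 2. A family of candidates.** Let $t_0=W(\tilde q)$. For $K\in[Q,\infty]$ and $t\in[0,t_0]$, define
$$
W_t=\max\{\min\{W,t\},\,W-\delta\}\quad\text{on }\mathbb R,\qquad
G_K=\max\{G-m_K,\,\tilde R\}\quad\text{on }(\tilde q,\infty).
$$
Extend $G_K$ to $\tilde q$ by its right limit, and set
$$
\tilde W(x)=\begin{cases}W_t(x),&\text{if }x<\tilde q,\\ \max\{W_t(x),G_K(x)\},&\text{if }x\ge\tilde q.\end{cases}
$$
This function is nondecreasing and right-continuous. Since $G_K\le G\le W$, it satisfies $\max\{W-\delta,\tilde R\}\le\tilde W\le W$. So it is the distribution function of a bounded variable, and $\varphi=W-\tilde W$ lies in $[0,\delta]$. Moreover, $\varphi$ vanishes outside a bounded interval that does not depend on $K$ or $t$.

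We claim that $\varphi$ is unimodal. The function $W-W_t=\min\{(W-t)^+,\delta\}$ is nondecreasing. On $(\tilde q,\infty)$,
$$W-G_K=\max\Big\{\theta-G_K,\ \min\big\{m_K,\ (G-R)+(R-\tilde R)\big\}\Big\},$$
which is nonincreasing by Lemma 4(b) and Step 1. Extend $W-G_K$ by the value 1 to the left of $\tilde q$. Then $\varphi=\min\{W-W_t,\,W-G_K\}$ is the minimum of a nondecreasing and a nonincreasing function, and it has bounded support. This proves the claim.

**Step 3. Every candidate satisfies (i).** On $(\tilde q,\infty)$ we have $W\ge t$, so $W_t=\max\{t,\theta-\delta,G-\delta\}$. Since $G-\delta\le G_K$,
$$\tilde W=\max\{\tilde\theta,G_K\},\qquad\text{where }\tilde\theta=\max\{t,\theta-\delta\}.$$

It remains to apply Lemma 4(a) to $G_0=G-m_K$. This function is nondecreasing, and $G_0\le A-m_{Q_1}\le\tilde A$ by (13). Because $K\ge Q_1$,
$$\tilde\psi_{G_0}(x)=\psi_G(x)-\epsilon\big(\min\{x,K\}-\min\{x,Q_1\}\big)$$
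is nonincreasing.

Now suppose that $G_0(x)\ge0$. If $x\le K$, then $G(x)/\gamma=G_0(x)/\gamma+\epsilon$, and (10) gives
$$\tilde\psi_{G_0}(x)\le B(G(x)/\gamma)\le\tilde B(G_0(x)/\gamma).$$
If $x>K$, we use $K-Q_1\ge Q_2$, then (10), and then the monotonicity of $\tilde B$:
$$\tilde\psi_{G_0}(x)\le B(G(x)/\gamma)-\epsilon Q_2\le\tilde B(G(x)/\gamma)\le\tilde B(G_0(x)/\gamma).$$
Hence $G_K$ is admissible for the new profile.

**Step 4. The choice of $K$ and $t$.** Start with $(K,t)=(Q,t_0)$. Then $\varphi=0$ to the left of $\tilde q$. To the right of $\tilde q$ we have $W=\max\{t_0,G\}$, because $\theta\le W(q)\le t_0\le W$ there. We also have $\tilde W\ge\max\{t_0,G_Q\}$. Therefore
$$\varphi\le G-G_Q=\min\{m_Q,\ G-\tilde R\}\qquad\text{on }(\tilde q,\infty).$$

Let $x>\tilde q$. If $x>eq$, then $G=R$, so $\varphi\le R-\tilde R$. If $x\le eq$, then Step 1 gives
$$\varphi\le m_{Q_1}+\delta Q_2/x=R-\tilde R+\delta Q_2/x.$$
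The integral of $1/x$ over $(q,eq]$ is at most 1. By (14), the starting candidate thus satisfies
$$\int\varphi\le\delta Q_1+\delta Q_2=\delta Q.$$

Now raise $K$ from $Q$ to $\infty$ with $t=t_0$, and then lower $t$ from $t_0$ to 0 with $K=\infty$. By dominated convergence, $\int\varphi$ varies continuously along this path. Stop at the first point where $\int\varphi=\delta Q$, or at the end of the path if there is no such point. The chosen candidate has three properties:

- $\int\varphi\le\delta Q$;
- $\int\varphi=\delta Q$ if $t>0$;
- $t=t_0$ or $K=\infty$.

**Step 5. The chosen candidate satisfies (ii).** Fix $p\ge0$ and put $y=p/\gamma$. There are three cases.

*Case 1: $p<t$.* Here $\int\varphi=\delta Q$. Wherever $\varphi>0$, we have $W>t$, and so $\tilde W\ge W_t\ge t>p$. Hence $\max\{\tilde W,p\}=\max\{W,p\}-\varphi$ everywhere. Since $W\ge R$, we can write
$$\Delta(p)=\int\big(\max\{W,p\}-\max\{R,p\}\big),$$
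and likewise for $\tilde\Delta(p)$. By (14) and (10),
$$\tilde\Delta(p)\le\Delta(p)-\int\varphi+\int(R-\tilde R)=\Delta(p)-\delta Q_2\le\gamma\big(B(y)-\epsilon Q_2\big)\le\gamma\tilde B(y).$$

*Case 2: $p\ge t$ and $t=t_0$.* Then $p\ge W(\tilde q)\ge\tilde W(\tilde q)$. The inequality follows from Step 3 and Lemma 4(c).

*Case 3: $p\ge t$ and $K=\infty$.* Then $\tilde W=\max\{W_t,\tilde R\}$, and $W_t\le\max\{p,W-\delta\}$. Since $\tilde R+\delta\ge R$ by (14),
$$\big(\tilde W-\max\{\tilde R,p\}\big)^+\le\big(W-\delta-\max\{\tilde R,p\}\big)^+\le\big(W-\max\{R,p+\delta\}\big)^+.$$
Integrating and using (10) gives
$$\tilde\Delta(p)\le\Delta(p+\delta)\le\gamma B(y+\epsilon)\le\gamma\tilde B(y).$$

By Steps 3 and 5, a variable with distribution function $\tilde W$ tracks $(\tilde\Phi,\tilde B)$. By Steps 2 and 4, Lemma 8 applies with $\delta=\gamma\epsilon$ and supplies the required $\tilde I$. This proves Lemma 7. $\square$
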